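\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\popa}{\mathscr{A}}
\newcommand{\popl}{\mathscr{L}}
\newcommand{\popx}{\mathscr{X}}
\newcommand{\popm}{\mathscr{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}

\title{Leverage versus Degree in Regularized Spectral Clustering\\ under the Degree-Corrected Stochastic Blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Qin and Rohe proposed trusting regularized spectral clustering only at nodes with large leverage scores. Population leverage increases with the degree, so one may ask whether keeping the nodes of large degree would do just as well. This paper computes the exact error exponents of both rules under the Degree-Corrected Stochastic Blockmodel. The degree parameters are arbitrary, and the average degree may be a large constant. For two symmetric blocks and light regularization, leverage has exactly twice the exponent of the degree, at every signal strength. For $K$ symmetric blocks, light regularization and a weak signal, leverage is the better rule if and only if $K\le 9$. We also find the best exponent available to any rule, and attain it. The proofs rest on a row-by-row expansion of the eigenvectors that remains valid at bounded average degree.
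\end{abstract}
\maketitle

\section{Introduction}

Many nodes of a large network have only a few edges, and no algorithm can put all of them in the right community. Besides a partition, an analyst therefore needs to know which of its labels to believe. For regularized spectral clustering (RSC), Qin and Rohe \cite{QR} suggested believing the nodes with a large \emph{leverage score}, that is, with a long row in the matrix of leading eigenvectors. They bounded the mis-clustering rate among such nodes. On a network of political blogs, dropping the tenth of the nodes with the least leverage removed nearly half of the errors. In their population analysis, however, leverage within a block is simply an increasing function of the expected degree. \emph{Does the leverage score say anything about a label that the degree does not?}

An answer requires the joint large deviations of the length and the direction of one row of the eigenvector matrix. Spectral norm bounds \cite{QR,LR,JY,LLV} control only an average over the rows. The row-wise bounds of \cite{AFWZ,SWZ} need degrees of order at least $\ln N$. Ke and Wang \cite{KW} treat the regularized Laplacian under severe degree heterogeneity, with average degree $\omega(\ln N)$. Zhang \cite{Z} finds the exact error exponent of spectral clustering for slowly growing degrees, using a trimmed adjacency matrix and a model without degree correction. That exponent, like the minimax exponent of \cite{GMZZ}, concerns procedures that must label every node. This paper goes beyond these results in three ways.
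\begin{enumerate}
\item[(a)] It expands every row of the eigenvector matrix as a sum over the node's neighbors, with a remainder that has exponential tails. The average degree and the regularizer need only exceed a constant.
\item[(b)] It gives the exact exponent of the probability that a node passes a leverage threshold and is mis-clustered. With two symmetric blocks and light regularization, this probability is, on the exponential scale, the square of that for a matching degree threshold. With ten or more blocks, leverage can be the worse rule.
\item[(c)] It identifies the best exponent that any rule can have, and gives a simple refinement of RSC that attains it.
\end{enumerate}

\textbf{Preliminaries:} The graph is simple and undirected, with $N$ nodes, adjacency matrix $A$ and degrees $d_i$. We write $j\sim i$ for adjacent nodes. For a nonrandom $\tau>0$, the regularized graph Laplacian of \cite{CCT,QR} is
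\[L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},\qquad D_\tau=\mathrm{diag}(d_i+\tau).\]
The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Elements of $\R^K$ are row vectors, with standard basis $e_1,\dots,e_K$. The Kullback--Leibler divergence is $\KL$.

\section{The Algorithm: Regularized Spectral Clustering with Abstention}

First cluster all of the nodes.
\begin{enumerate}
\item Let the columns of $X\in\R^{N\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $L_\tau$. Row $i$ is $X^i$, and the leverage score of node $i$ is $\ell_i=\|X^i\|^2$.
\item Put $X^{*i}=X^i/\|X^i\|$. Choose centroids $\hat c_1,\dots,\hat c_K$ that minimize $\sum_i\ell_i\min_a\|X^{*i}-\hat c_a\|^2$.
\item Let $\hat z_i$ index the centroid nearest to $X^{*i}$. If $X^i=0$, choose $\hat z_i$ arbitrarily.
\end{enumerate}
This is the thresholded algorithm of \cite{QR}, except that step 2 uses the weights $\ell_i$ in place of zero-one weights; Remark 3 covers the original weights. Next, decide which labels to report by one of three rules.
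\begin{itemize}
\item The \emph{leverage rule} keeps node $i$ if $\ell_i\ge\ell_*$.
\item The \emph{degree rule} keeps node $i$ if $d_i\ge d_*$.
\item The \emph{margin rule} computes $S_{ia}=\sum_{j\sim i}\ln\hat P_{a\hat z_j}$, where $\hat P_{ab}$ is the fraction of edge ends in cluster $a$ whose other end is in cluster $b$. It reports label $a$ if $S_{ia}\ge S_{ib}+t$ for every $b\ne a$. If there is no such $a$, it abstains.
\end{itemize}

\section{The Degree-Corrected Stochastic Blockmodel (DC-SBM)}

In the DC-SBM \cite{KN}, node $i$ has a block $z_i\in\{1,\dots,K\}$, where $K\ge2$, and a parameter $\theta_i>0$. The $\theta_i$ sum to one in each block. For a symmetric matrix $B$, the numbers $\popa_{ij}=\theta_i\theta_jB_{z_iz_j}$ lie in $[0,1]$ for all $i,j$. The $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $\popa_{ij}$. Define
\[W_a=\sum_bB_{ab},\quad W=\sum_aW_a,\quad \pi_a=\frac{W_a}W,\quad P_{ab}=\frac{B_{ab}}{W_a},\quad w_i=\theta_iW_{z_i},\quad \bar d=\frac WN .\]
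Apart from the missing loop, $w_i$ is the expected degree of node $i$. We use the following probability distributions on the nodes:
\[\mu_j=w_j/W,\qquad \nu_a(j)=P_{az_j}\theta_j .\]
Since $\popa_{ij}=w_i\nu_{z_i}(j)$, a node in block $a$ draws its neighbors from $\nu_a$. Row $P_a$ of $P$ gives the blocks of those neighbors. Our only assumption is that, for a constant $\rho\in(0,1)$,
\begin{equation}\tag{A}
\text{every entry and every eigenvalue of $P$ is at least $\rho$,}\qquad \tau\le\bar d/\rho .
\end{equation}
In particular, nothing more is asked of the $\theta_i$. The letters $C$ and $c$ denote positive constants that depend only on $\rho$.

\subsection{Population Analysis}
Let $\popl_\tau$ have entries $\popa_{ij}/\sqrt{(w_i+\tau)(w_j+\tau)}$. Put
\[h_j=\frac{w_j}{w_j+\tau},\qquad s_a=\sum_{j:z_j=a}\theta_jh_j,\qquad \Gamma_{ab}=\sqrt{\frac{s_as_b}{W_aW_b}}\,B_{ab}.\]
For a node $j$ in block $a$, put
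\[\popx^j=\sqrt{\theta_jh_j/s_a}\;e_a,\qquad \bar y_j=\sqrt{\frac{W}{w_j+\tau}}\,\popx^j=\frac{h_je_a}{\sqrt{\pi_as_a}},\qquad v_j=\bar y_j\Gamma^{-1}.\]
We call $v_j$ the \emph{vote} of node $j$. The mean vote under a distribution $\nu$ is $v(\nu)=\sum_j\nu(j)v_j$. The factorization in the next lemma is from \cite[Lemmas 3.2 and 3.3]{QR}.

\begin{lemma}[Mean votes]\label{lem:pop}
Under \textup{(A)}, the matrix $\popx$ has orthonormal columns, $\popl_\tau=\popx\Gamma\popx^T$, and the eigenvalues of $\Gamma$ lie in $[\rho^3/2,1]$. Moreover $\|\bar y_j\|,\|v_j\|\le C$, and
\[v(\nu_a)=m_a:=e_a/\sqrt{\pi_as_a},\qquad 1\le\|m_a\|\le C .\]
\end{lemma}

Section 4 shows that $\hat x_i=\sqrt{W(d_i+\tau)}\,X^i/d_i$ is nearly the average vote of the neighbors of $i$. A typical node in block $a$ thus has $\hat x_i\approx m_a$. Errors occur when $\hat x_i$ falls in
\[\popm_a=\{x\in\R^K:x_b\ge x_a\text{ for some }b\ne a\}.\]
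Note that $W\ell_i=\|\hat x_i\|^2d_i^2/(d_i+\tau)$. Let $\phi(s)=(s+\sqrt{s^2+4s\tau})/2$ be the inverse of $d\mapsto d^2/(d+\tau)$. Then each of the first two rules keeps node $i$ exactly when $d_i\ge\psi(\hat x_i)$, where
\[\psi(x)=\phi\big(W\ell_*/\|x\|^2\big)\ \text{ for the leverage rule},\qquad \psi(x)=d_*\ \text{ for the degree rule}.\]

\begin{definition}\label{def:exp}
The \emph{cutoff} of the rule in block $a$ is $n_a=\psi(m_a)$. Its \emph{exponent} is
\begin{equation}\label{eq:exp}
E_a=\min\big\{\psi(v(\nu))\,\KL(\nu\|\nu_a):\ v(\nu)\in\popm_a\big\}.
\end{equation}
Its \emph{critical degree} is $w_a^*=\psi(v(\nu^*))$, where $\nu^*$ is a minimizer.
\end{definition}

In \eqref{eq:exp}, $\nu$ is a misleading distribution of neighbors. The divergence is its cost per neighbor, and $\psi$ is the number of such neighbors needed to pass the threshold.

\begin{lemma}[Size of the exponent]\label{lem:size}
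Under \textup{(A)}, $\KL(\nu\|\nu_a)\ge c$ whenever $v(\nu)\in\popm_a$. Both $E_a$ and $w_a^*$ lie between $cn_a$ and $Cn_a$.
\end{lemma}

\section{Thresholded Spectral Clustering with the Degree Corrected model}

This section has three parts. Theorem \ref{thm:row} shows that the rows of $X$ are close to sums of votes. Theorem \ref{thm:main} deduces that $E_a$ is the true error exponent. Theorem \ref{thm:opt} finds the best possible exponent.

The algorithm is unaffected when $X$ is multiplied on the right by an orthogonal matrix. We use the rotation that minimizes $\|X-\popx\|_F$, and number the centroids so as to minimize $\max_a\|\hat c_a-e_a\|$. Node $i$ is \emph{mis-clustered} if $\hat z_i\ne z_i$.

\begin{theorem}[Rows are sums of votes]\label{thm:row}
For all $\rho,\xi\in(0,1)$ and $r\ge1$ there is a constant $\tau_0$ with the following property. If \textup{(A)} holds and $\tau\ge\tau_0$, then there are an event $\Omega$ with $\Pr(\Omega)\ge1-W^{-r}$ and variables $T_i\ge0$ with $\Pr(T_i>t)\le e^{-t}$ for all $t\geq 0$, such that on $\Omega$ we have $\max_a\|\hat c_a-e_a\|\le\xi$ and
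\begin{equation}\label{eq:row}
\Big\|\sqrt{W(d_i+\tau)}\,X^i-\sum_{j\sim i}v_j\Big\|\le\xi\sqrt{d_i(d_i+T_i)}\qquad\text{for every }i .
\end{equation}
\end{theorem}

\textbf{Remark 1 (Bounded degree):} The constant $\tau_0$ does not depend on $N$. The theorem therefore covers graphs of bounded average degree that contain both isolated nodes and hubs of degree of order $\sqrt N$. The proof builds on the leave-one-out method \cite{AFWZ,AFW,KW,Z}; the closest earlier statement is the bound on long rows in \cite[Theorem 3]{Z}. The new step is to leave out up to order $\ln N$ nodes at once. This shows that an exponential tail for the normalized leverage scores at one scale forces a much lighter tail at that scale. The scale can then be halved repeatedly, until the identity $\sum_i\ell_i=K$ stops the descent at a constant.

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
For all $\rho\in(0,1)$, $\epsilon\in(0,1/4)$ and $r\ge3$ there are constants $\tau_0,c_0>0$ with the following property. Suppose that \textup{(A)} holds and $\tau\ge\tau_0$. There is an event $\Omega$ with $\Pr(\Omega)\ge1-W^{-r}$ such that, for either the leverage rule or the degree rule, every node $i$ in a block $a$ with $n_a\ge\tau_0$ satisfies the following.
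\begin{enumerate}
\item[(i)] If $w_i\ge(1+\epsilon)n_a$, then $\Pr(\Omega,\ i\text{ is dropped})\le e^{-c_0n_a}$.\\
If $w_i\le(1-\epsilon)n_a$, then $\Pr(\Omega,\ i\text{ is kept})\le e^{-c_0n_a}$.
\item[(ii)] Whatever the value of $w_i$,
\[\Pr(\Omega,\ i\text{ is kept and mis-clustered})\le e^{-(1-\epsilon)E_a}.\]
\item[(iii)] If $1+\epsilon/4\le w_i/w_a^*\le1+\epsilon/2$ and $E_a\le(r/3)\ln W$, then
\[\Pr(\Omega,\ i\text{ is kept and mis-clustered})\ge e^{-(1+\epsilon)E_a}.\]
\end{enumerate}
\end{theorem}

By (i), two rules with equal cutoffs agree on typical nodes away from the cutoff, so it is fair to compare their exponents. By (iii), the exponent is attained whenever some node has nearly the critical degree. A heavy-tailed network has many such nodes, and this produces a sharp threshold.

\begin{corollary}[Error-free sets]\label{cor:free}
Take a sequence of models as in Theorem \ref{thm:main}, with $N\to\infty$. Suppose that, for all fixed $0<x<x'$, every block has $N^{1-o(1)}$ nodes with $x\ln N\le w_i\le x'\ln N$. If $\min_aE_a\ge(1+2\epsilon)\ln N$, then with probability tending to one no kept node is mis-clustered. If $\min_aE_a\le(1-2\epsilon)\ln N$, then with probability tending to one some kept node is mis-clustered.
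\end{corollary}

The hypothesis on the $w_i$ holds for power laws with bounded mean.

\textbf{Remark 2 (Leverage as a certificate):} Take $\ell_*=\gamma^2/N$, as in \cite{QR}. When the minimum degree is small, their Corollary 4.5 requires $\tau$ to be at least of order $\ln N$, and gives an error rate of order $\ln N/(\gamma^2\tau)$. Since $\phi(s)\ge s$, Lemma \ref{lem:size} and part (ii) give $\exp(-c\gamma^2\bar d)$ for each node, as soon as $\tau$ and $\gamma^2\bar d$ exceed a constant.

\textbf{Remark 3 (The k-means weights):} The results also hold if step 2 uses the weights $1\{\ell_i\ge\gamma^2/N\}$ of \cite{QR}, for a fixed $\gamma$. In that case we require each block to have at least $\rho N$ nodes with $\|\popx^i\|^2\ge4\gamma^2/N$, and $\tau_0$ depends on $\gamma$.

\medskip
The last theorem supplies a benchmark. Let $\kappa_a=\min_{b\ne a}\KL(P_a\|P_b)$.

\begin{theorem}[The best exponent]\label{thm:opt}
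The constants and the event in Theorem \ref{thm:main} can be chosen so that every node $i$, with $a=z_i$, also satisfies the following.
\begin{enumerate}
\item[(i)] For the margin rule with $t\ge\tau_0$, we have $\Pr(\Omega,\ i\text{ receives a wrong label})\le e^{-(1-\epsilon)t}$. If $\kappa_aw_i\ge(1+\epsilon)t$, then $\Pr(\Omega,\ i\text{ does not receive label }a)\le e^{-c_0t}$.
\item[(ii)] Let $\tau_0\le w_i\le W^{1/4}$. Consider any procedure, even one that knows all the other labels, which gives $i$ the label $a$ with probability at least $1/2$. Move $i$ to a block $b\ne a$, so that its edge probabilities become $w_i\nu_b(j)$. Then the procedure still gives $i$ the label $a$ with probability at least $\exp\{-(1+\epsilon)w_i\KL(P_a\|P_b)\}$.
\end{enumerate}
\end{theorem}

Thus no rule with cutoff $n_a$ can guarantee an exponent above $\kappa_an_a$, and the margin rule reaches this value. The rule applies the reject option of Chow \cite{Chow} and the erasure decoder of Forney \cite{Forney} to a local refinement of the kind used in \cite{GMZZ}. Gadde et al.\ \cite{GGAO} used vote margins to choose label queries in the two-block model with logarithmic degrees. Part (ii) is the Chernoff--Stein argument.

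\section{Comparison under the Extended Planted Partition Model}

Suppose that all blocks have the same list of degree parameters. Let $P$ have $p$ on its diagonal and $q$ elsewhere, where $0<q<p$, and call $\lambda=p-q$ the signal strength. Give the leverage and degree rules the same cutoff $n$. By symmetry we may drop the block subscript. The \emph{gain} from leverage is
\[G=E^{\rm lev}/E^{\rm deg}.\]
By \emph{light regularization} we mean the limit $\tau/\bar d\to0$, $\tau/n\to0$, with $P$ fixed. The convergence below is uniform in the degree parameters, so any given accuracy is reached with $\tau$ and $\bar d$ bounded.

\begin{theorem}[The gain from leverage]\label{thm:gain}\leavevmode
\begin{enumerate}
\item[(a)] Let $K=2$. For every $\lambda\in(0,1)$, under light regularization,
\[\frac{E^{\rm deg}}n\to\frac12\ln\frac1{1-\lambda^2},\qquad \frac{E^{\rm lev}}n\to\ln\frac1{1-\lambda^2},\qquad\text{so that }G\to2 .\]
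\item[(b)] Let $K=2$ and $\tau\le\bar d$. As $\lambda\to0$, uniformly in the other parameters,
\[G=\big(1+O(\sqrt\lambda)\big)\,\frac1n\,\phi\Big(\frac{2n^2}{n+\tau}\Big),\qquad\text{and}\qquad \sqrt2\le\frac1n\,\phi\Big(\frac{2n^2}{n+\tau}\Big)\le2 .\]
\item[(c)] Let $K\ge3$. Under light regularization, followed by $\lambda\to0$,
\[G\to\min\left\{\frac2{1+\sqrt{1-2/K}},\ \frac{4(K-1)\ln(K-1)}{K(K-2)}\right\}.\]
This limit exceeds one for $K\le9$, is less than one for $K\ge10$, and tends to zero as $K\to\infty$.
\end{enumerate}
\end{theorem}

\textbf{Two blocks.} The cheapest error is a node whose neighbors split evenly. Its row lies halfway between the two arms of the star, and its leverage is half that of a typical node of the same degree. To pass the threshold it needs twice as many neighbors, which doubles the exponent. The optimal rate is $\kappa=\lambda\ln\frac{1+\lambda}{1-\lambda}$. Comparing power series shows that the leverage rate in (a) lies between $\kappa/2$ and $\kappa$, and its ratio to $\kappa$ tends to one as $\lambda\to1$. Part (b) shows that, for weak signals, a gain survives at the default $\tau=\bar d$ of \cite{QR}.

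\textbf{Many blocks.} The second term in (c) comes from a different error. A node of degree of order $\lambda^2n$ has most of its few neighbors in a single wrong block. The factor $\Gamma^{-1}$ in the votes amplifies this imbalance by $1/\lambda$. The node therefore has a long row, although the degree rule would discard it. The cost of this event is set by the critical temperature of the mean-field Potts model. The limit in (c) is about $1.27$ for $K=3$, $1.06$ for $K=9$ and $0.99$ for $K=10$.

\section{Discussion}

Leverage and degree are interchangeable within a block of the population, but they have different large deviations. Leverage discounts a node whose neighbors disagree, which helps. It also promotes a node whose few neighbors agree by chance, which hurts. The first effect wins with two blocks, and the second can win with ten or more. The margin rule needs only a count of the neighbors' labels, and its exponent is optimal for any number of blocks.

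The results hold $\rho$ fixed, and the constant $\tau_0$ is large and has not been optimized. They do not reach the detection threshold. Unlike the bounds of \cite{KW}, they give no rates for a growing number of blocks or a vanishing signal.

\begin{thebibliography}{99}
\bibitem{QR} T. Qin and K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. \emph{NIPS}, 2013. arXiv:1309.4111.
\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem{JY} A. Joseph and B. Yu. Impact of regularization on spectral clustering. \emph{Ann. Statist.} 44, 2016.
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
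\bibitem{SWZ} L. Su, W. Wang and Y. Zhang. Strong consistency of spectral clustering for stochastic block models. arXiv:1710.06191.
\bibitem{KW} Z. T. Ke and J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
\bibitem{Z} A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. \emph{Ann. Statist.} 46, 2018.
\bibitem{CCT} K. Chaudhuri, F. Chung and A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. \emph{COLT}, 2012.
\bibitem{KN} B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83, 2011.
\bibitem{AFW} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50, 2022.
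\bibitem{Chow} C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory} 16, 1970.
\bibitem{Forney} G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Trans. Inform. Theory} 14, 1968.
\bibitem{GGAO} A. Gadde, E. En Gad, S. Avestimehr and A. Ortega. Active learning for community detection in stochastic block models. arXiv:1605.02372.
\bibitem{FO} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.
\bibitem{EW} R. S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie--Weiss--Potts model. \emph{Stochastic Process. Appl.} 35, 1990.
\bibitem{CET} M. Costeniuc, R. S. Ellis and H. Touchette. Complete analysis of phase transitions and ensemble equivalence for the Curie--Weiss--Potts model. \emph{J. Math. Phys.} 46, 2005.
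\end{thebibliography}

\appendix
\section{Proof for Section 3}

Assumption (A) gives $K\le1/\rho$ and $\pi_b=\sum_a\pi_aP_{ab}\ge\rho$. We have $\nu_a(j)/\mu_j=P_{az_j}/\pi_{z_j}$ and $w_j\nu_{z_j}(j)=\popa_{jj}\le1$. Hence
\begin{equation}\label{eq:basic}
\rho\mu_j\le\nu_a(j)\le\mu_j/\rho,\qquad \mu_j\le(\rho W)^{-1/2},\qquad \rho N\tau\le W\le N^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:pop}}
Orthonormality and the factorization follow by comparing entries. By Cauchy--Schwarz,
\[1\ge s_a=\frac1{W_a}\sum_{j:z_j=a}\frac{w_j^2}{w_j+\tau}\ge\frac{W_a}{W_a+N\tau}\ge\frac{\rho^2}2 .\]
The symmetric matrix $(B_{ab}/\sqrt{W_aW_b})$ is similar to $P$, so its eigenvalues lie in $[\rho,1]$. This gives all of the stated bounds. Finally,
$\sum_j\nu_a(j)\bar y_j=\sum_bP_{ab}\sqrt{s_b/\pi_b}\,e_b=m_a\Gamma$. \qed

\subsection{Proof of Lemma \ref{lem:size}}
The distance from $m_a$ to $\popm_a$ is at least $1/\sqrt2$, and the votes are bounded. Pinsker's inequality gives the first claim. For $k\ge1$,
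\begin{equation}\label{eq:phi}
\sqrt k\,\phi(s)\le\phi(ks)\le k\phi(s).
\end{equation}
Therefore $\psi(v(\nu))\ge cn_a$ for every $\nu$, which gives the lower bounds. The choice $\nu=\nu_b$ has $\psi(m_b)\le Cn_a$ and $\KL(\nu_b\|\nu_a)\le\ln(1/\rho)$. So $E_a\le Cn_a$, and then $w_a^*\le CE_a$ by the first claim. The minimum in \eqref{eq:exp} exists by compactness, with $\psi(0)=\infty$ for the leverage rule. \qed

\subsection{Three perturbation facts}
\begin{enumerate}
\item[(F1)] If $\psi(x)=O(n_a)$ and $\|x'-x\|\le\alpha$ with $\alpha$ small, then $\psi(x')=(1+O(\alpha))\psi(x)$. For the leverage rule, \eqref{eq:phi} first shows that $\|x\|$ is bounded below and then gives the claim.
\item[(F2)] Suppose $v(\nu)_b\ge v(\nu)_a-\alpha$, where $b\ne a$ and $0<\alpha<1/2$. Then $\nu'=(1-2\alpha)\nu+2\alpha\nu_b$ satisfies $v(\nu')_b\ge v(\nu')_a+\alpha$ and $\|v(\nu')-v(\nu)\|\le C\alpha$. By convexity, $\KL(\nu'\|\nu_a)\le\KL(\nu\|\nu_a)+C\alpha$.
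\item[(F3)] Suppose $\KL(\nu\|\nu_a)=O(1)$ and $\alpha$ is small. The set where $\nu/\nu_a>e^{1/\alpha}$ has $\nu$-mass $O(\alpha)$, because $\sum_j\nu(j)\ln_+(\nu(j)/\nu_a(j))\le\KL(\nu\|\nu_a)+1$. Conditioning $\nu$ on the complement of this set moves $v(\nu)$ by $O(\alpha)$ and increases the divergence by at most $O(\alpha)$.
\end{enumerate}

\section{Proof for Section 4}

The small constant $\eta$ is chosen after the other parameters of an argument, and $\tau_0$ is chosen last. By \eqref{eq:basic}, a large $\tau_0$ makes $W$ large and $N/W$ small. An event is \emph{very likely} if, for every $r$, it has probability at least $1-W^{-r}$ once $\tau$ exceeds a constant that depends on $r$ and the fixed parameters.

Let $U$ be a fixed set of at most $\ln^2W$ nodes. By \eqref{eq:basic}, $\nu_a(U)\le1/4$. A superscript $U$ refers to the graph with all edges meeting $U$ deleted. Let $N_j$ be the number of neighbors of $j$ in $U$. If the numbers $F_j\ge0$ depend only on $A^U$, then independence and $1+x\le e^x$ give
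\begin{equation}\label{eq:mgf}
\E\Big[\prod_{j\notin U}F_j^{N_j}\,\Big|\,A^U\Big]\le\exp\Big\{\sum_{i\in U}w_i\sum_{j\notin U}\nu_{z_i}(j)(F_j-1)\Big\}.
\end{equation}

\subsection{Concentration}
We need only a qualitative bound in spectral norm. Its proof separates a bounded part from a sparse part, in the manner of \cite{FO,LLV}.

\begin{lemma}\label{lem:conc}
For every $\eta>0$ the following are very likely, uniformly in the choice of $U$.
\begin{enumerate}
\item[(i)] $|f^T(A^U-\popa)f'|\le\eta W$ for all $f,f'\in[-1,1]^N$. In particular $\sum_j|d_j^U-w_j|\le\eta W$.
\item[(ii)] $\|L^U_\tau-\popl_\tau\|\le\eta$.
\item[(iii)] $N_j\le\eta^2(d_j+\tau)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The entries of $\E A^U-\popa$ have absolute sum at most $N+2W\mu(U)\le\eta W/2$. It suffices to consider sign vectors. Bernstein's inequality bounds the failure probability by $2\cdot4^Ne^{-c\eta^2W}$, and $N\le W/(\rho\tau)$.

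(iii) If $w_j\le W^{1/4}$, then $\E N_j\le W^{-1/5}$, so $\Pr(N_j\ge k)\le W^{-k/5}$. Take $k=\lceil\eta^2\tau\rceil$. If $w_j>W^{1/4}$, then very likely $d_j\ge w_j/2$, while $N_j\le\ln^2W$.

(ii) Drop the superscript. Let $\vol(S)=\sum_{i\in S}(d_i+\tau)$, and let $e(S)$ count the edges inside $S$. Fix a small $\zeta>0$. We claim that, for some $\alpha=\alpha(\zeta,\rho)\le\rho/8$, it is very likely that
\begin{equation}\label{eq:sparse}
e(S)\le\zeta\,\vol(S)\qquad\text{whenever }\vol(S)\le\alpha W .
\end{equation}
We may assume $S\cap U=\emptyset$ and, by (i), $\mu(S)\le\rho/4$. A violation with $e(S)=k$ has $\zeta\tau<k\le\alpha W$ and $|S|\le k/2$, and at most $k/\zeta$ edges leave $S$. Put $V=W\mu(S)$. The number of inner edges has mean at most $V^2/(\rho W)$. The number of leaving edges is independent of it and has mean at least $V/2$. For given $S$ and $k$, the probability is therefore at most
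\[\Big(\frac{eV^2}{\rho Wk}\Big)^ke^{k-\zeta V/4}\le\Big(\frac{64k}{\zeta^2\rho W}\Big)^k,\]
where we maximized over $V$. There are at most $(2eW/k)^{k/2}$ sets of size at most $k/2$. So \eqref{eq:sparse} fails with probability at most $\sum_{\zeta\tau<k\le\alpha W}(C_\zeta k/W)^{k/2}$. If $\alpha\le1/(eC_\zeta)$, the summand decreases on $1\le k\le\alpha W$. Bounding it by its value at $k=2r+6$ proves the claim.

Assume \eqref{eq:sparse}, and assume (i) with a much smaller $\delta$ in place of $\eta$. Given a unit vector $x\in\R^N$, let
\[S=\big\{i:\ Wx_i^2>\delta^{-1/2}(d_i+\tau)\ \text{ or }\ |d_i-w_i|>\sqrt\delta\,(d_i+\tau)\big\}.\]
Then $\vol(S)\le2\sqrt\delta\,W$ and $\mu(S)\le3\sqrt\delta$. Form $S'$ by adding to $S$ every $j$ with more than $\zeta(d_j+\tau)$ neighbors in $S$. Then $\vol(S')\le(1+1/\zeta)\vol(S)\le\alpha W$. By \eqref{eq:sparse}, every nonempty subset of $S'$ contains a node $j$ with at most $2\zeta(d_j+\tau)$ neighbors in that subset. Remove such nodes one at a time, and charge to each its remaining edges in $S'$. Charge an edge from $S$ to $j\notin S'$ to $j$. Every edge meeting $S$ is now charged to an endpoint, and node $j$ is charged at most $2\zeta(d_j+\tau)$ times.

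Let $x'$ be $x$ with its entries on $S$ set to zero. Cauchy--Schwarz over the charged edges gives $|x^TL_\tau x-x'^TL_\tau x'|\le2\sqrt{2\zeta}$. The entries of $\popl_\tau$ are at most $\sqrt{\mu_i\mu_j}/\rho$, so the corresponding difference for $\popl_\tau$ is at most $2\sqrt{\mu(S)}/\rho$. The vector $f=D_\tau^{-1/2}x'$ has $f_i^2\le\delta^{-1/2}/W$, so (i) gives $|x'^TL_\tau x'-f^T\popa f|\le\sqrt\delta$. Finally $f^T\popa f=\tilde x^T\popl_\tau\tilde x$, where $\tilde x_i=\sqrt{w_i+\tau}\,f_i$ and $\|\tilde x-x'\|\le\sqrt\delta$. Altogether $|x^T(L_\tau-\popl_\tau)x|\le2\sqrt{2\zeta}+C\delta^{1/4}\le\eta$.
\end{proof}

\subsection{Deleting a set of nodes}
Let $\Omega_U$ be the event that Lemma \ref{lem:conc} holds both for $U$ and for the empty set. On $\Omega_U$, the Davis--Kahan theorem gives $\|X-\popx\|_F\le C\eta$ and $\|X^U-\popx\|_F\le C\eta$. Thus $L_\tau X=X\hat\Gamma$, where $\hat\Gamma=X^TL_\tau X$ satisfies $\|\hat\Gamma-\Gamma\|\le C\eta$. Define
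\[y_j=\sqrt{W/(d_j+\tau)}\,X^j,\qquad g_j=\|y_j\|^2,\qquad \Delta_j=\|y_j-\bar y_j\|^2,\qquad \Sigma=\sum_jN_jg_j .\]
The eigenvector equation becomes
\begin{equation}\label{eq:eig}
(d_i+\tau)\,y_i\hat\Gamma=\sum_{j\sim i}y_j .
\end{equation}
On $\Omega_U$ we also have
\begin{equation}\label{eq:l2}
\sum_j(d_j+\tau)\Delta_j\le2W\|X-\popx\|_F^2+C\sum_j|d_j-w_j|\le C\eta W .
\end{equation}

\begin{lemma}\label{lem:del}
On $\Omega_U$ there is an orthogonal matrix $O$ with $\|O-I\|\le C\eta$ such that
\[\sum_{i\in U}(d_i+\tau)g_i\le C\Sigma,\qquad \sum_{j\notin U}(d_j^U+\tau)\|y_j-y_j^UO\|^2\le C\Sigma .\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:eig} and Cauchy--Schwarz. Let $\tilde X$ have rows $\sqrt{(d_j^U+\tau)/W}\,y_j$ off $U$ and zero rows on $U$. The first bound gives $W\|X-\tilde X\|_F^2\le C\Sigma$. The residual $R=L_\tau^U\tilde X-\tilde X\hat\Gamma$ vanishes on $U$. By \eqref{eq:eig}, its row $j\notin U$ is
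\[\big(W(d_j^U+\tau)\big)^{-1/2}\sum_{i\in U,\ i\sim j}(y_j\hat\Gamma-y_i).\]
Lemma \ref{lem:conc}(iii) gives $N_j\le d_j^U+\tau$, so $W\|R\|_F^2\le C\Sigma+C\sum_{i\in U}d_ig_i\le C\Sigma$.

Let $\Pi$ project onto the orthogonal complement of the columns of $X^U$. Then $\Pi\tilde X\hat\Gamma=L_\tau^U\Pi\tilde X-\Pi R$, and $\|L_\tau^U\Pi\|\le\eta$ by Weyl's inequality. Hence $\|\Pi\tilde X\|_F\le C\|R\|_F$, and so $W\|\Pi X\|_F^2\le C\Sigma$. The orthogonal $O$ that minimizes $\|X-X^UO\|_F$ makes this norm at most $\sqrt2\|\Pi X\|_F$. Thus $W\|\tilde X-X^UO\|_F^2\le C\Sigma$, which is the second bound. Finally, $\|O-I\|\le\|X^UO-X^U\|_F\le2\|X-X^U\|_F\le C\eta$.
\end{proof}

For vectors indexed by $j\notin U$, write $\|f\|_U^2=\sum_{j\notin U}(d_j^U+\tau)f_j^2$. This norm depends only on $A^U$. On $\Omega_U$,
\begin{equation}\label{eq:small}
\sum_{j\notin U}N_jf_j^2\le2\eta^2\|f\|_U^2 .
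\end{equation}

\subsection{Exponential moments}

\begin{lemma}\label{lem:exp}
For every $H\ge2$, it is very likely that $\sum_j\mu_je^{H\Delta_j}\le2$.
\end{lemma}

\begin{proof}
For a scale $\Lambda>0$, put $\Phi(\Lambda)=\sum_j\mu_je^{g_j/\Lambda}$.

\emph{Step 1: several long rows.} We show that there are $C_1$ and $k_0$, depending only on $\rho$, such that for fixed $\Lambda$, $U$ and $k\ge k_0$,
\begin{equation}\label{eq:many}
\Pr\big(\Omega_U,\ \Phi(\Lambda)\le2,\ g_i>k\Lambda\text{ for all }i\in U\big)\le p_k^{|U|},\qquad p_k=e^{-k\tau/C_1}.
\end{equation}
Let $f$ be the projection of $(\|y_j^U\|)_{j\notin U}$, in the norm $\|\cdot\|_U$, onto the closed convex set
\[\Big\{f:\ \sum_{j\notin U}\mu_je^{f_j^2/\Lambda}\le2\Big\}.\]
Then $f$ depends only on $A^U$. On the event in \eqref{eq:many}, the vector $b=(\|y_j\|)_{j\notin U}$ lies in this set. Projections do not increase distances, so Lemma \ref{lem:del} gives $\|b-f\|_U^2\le C\Sigma$. Lemmas \ref{lem:conc}(iii) and \ref{lem:del} also give $\sum_{j\in U}N_jg_j\le C\eta^2\Sigma$. By \eqref{eq:small},
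\[\Sigma\le2\sum_{j\notin U}N_jf_j^2+C\eta^2\Sigma .\]
Absorb the last term and use the first bound of Lemma \ref{lem:del}. This yields
\[k\Lambda\Big(\sum_{j\notin U}N_j+\tau|U|\Big)\le\sum_{i\in U}(d_i+\tau)g_i\le C_1\sum_{j\notin U}N_jf_j^2 .\]
With $F_j=\exp(f_j^2/\Lambda-k/C_1)$, this says that $\prod_{j\notin U}F_j^{N_j}\ge p_k^{-|U|}$. For $k\ge k_0=\lceil C_1\ln(4/\rho)\rceil$, we have $\sum_{j\notin U}\nu_a(j)F_j\le1/2$ for every $a$. So the product has mean at most one by \eqref{eq:mgf}, and Markov's inequality proves \eqref{eq:many}.

\emph{Step 2: a lighter tail.} Let $M_k=\mu\{j:g_j>k\Lambda\}\,1\{\Phi(\Lambda)\le2\}$. We show that, very likely, $M_k\le q_k:=e^{-4Hk}$ for all integers $k\ge k_0$. Given $r\ge1$, arrange that $\Pr(\Omega_U^c)\le W^{-2r-1}$. Expand $M_k^m$ using $m\le\ln^2W$ independent draws from $\mu$, and apply \eqref{eq:many} to the set of nodes drawn. Each draw repeats an earlier one with probability at most $m(\rho W)^{-1/2}$. Therefore
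\[\E M_k^m\le\big(p_k+m(\rho W)^{-1/2}\big)^m+W^{-2r-1}.\]
If $q_k\ge W^{-1/5}$, the expression in parentheses is at most $q_k^2$ for large $\tau$. Choose $m$ with $W^{-r-1}\le q_k^m\le W^{-r}$. Markov's inequality then gives $\Pr(M_k>q_k)\le2W^{-r}$. The first $k$ with $q_k<W^{-1/5}$ exceeds $\ln W/(20H)$. For this $k$, singletons $U$ give
\[\Pr(M_k>0)\le N(p_k+W^{-2r-1})\le2W^{-r}\]
for large $\tau$, which also handles all larger $k$. A union bound over $O(\ln W)$ values of $k$ completes the step.

\emph{Step 3: descent.} It is very likely that $\Omega_\emptyset$ holds and that Step 2 holds for every power of two $\Lambda\in[1,4W]$. For such $\Lambda$, the inequality $\Phi(\Lambda)\le2$ then implies
\begin{equation}\label{eq:tail}
\sum_j\mu_je^{Hg_j/\Lambda}1\{g_j>k_0\Lambda\}\le\sum_{k\ge k_0}e^{H(k+1)-4Hk}\le\tfrac14 .
\end{equation}
Since $\sum_j(d_j+\tau)g_j=KW$, Lemma \ref{lem:conc}(i) gives $\sum_j\mu_j\min(g_j/\Lambda,k_0)\le K/\Lambda+k_0\eta$. So $\Phi(\Lambda)\le2$ implies
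\[\Phi(\Lambda/2)\le1+2e^{2k_0}(K/\Lambda+k_0\eta)+\tfrac14\le2,\]
provided that $\Lambda\ge\Lambda_0$, the least power of two above $8Ke^{2k_0}$. Because $g_j\le W$, we have $\Phi(\Lambda)\le2$ for $\Lambda\ge2W$. By induction, $\Phi(\Lambda_0)\le2$. Now \eqref{eq:tail} gives $\sum_j\mu_je^{Hg_j/\Lambda_0}\le e^{Hk_0}+1$.

\emph{Step 4: conclusion.} Apply the last bound with $4H\Lambda_0$ in place of $H$. Since $\Delta_j\le2g_j+C$, it is very likely that $\sum_j\mu_je^{2H\Delta_j}\le C_H$, where $C_H$ depends only on $H$ and $\rho$. By \eqref{eq:l2} and Lemma \ref{lem:conc}(i), $\sum_j\mu_j\min(1,\Delta_j)\le C\eta$. The inequality $e^{H\Delta}-1\le H\min(1,\Delta)e^{H\Delta}$ and Cauchy--Schwarz give $\sum_j\mu_je^{H\Delta_j}\le1+H\sqrt{C\eta C_H}\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:row}}
Fix a large $H$. Let $\Omega$ be the very likely event that every $\Omega_{\{i\}}$ holds and that $\sum_j\mu_je^{2H\Delta_j}\le2$. Take $U=\{i\}$. Let $f$ be the projection of $(\|y_j^U-\bar y_j\|)_{j\ne i}$, in the norm $\|\cdot\|_U$, onto the set $\{f:\sum_{j\ne i}\mu_je^{Hf_j^2}\le3\}$. Define
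\[T_i=\max\Big\{0,\ \sum_{j\sim i}\big(Hf_j^2-\ln(6/\rho)\big)\Big\}.\]
By \eqref{eq:mgf} and Markov's inequality, $\Pr(T_i>t)\le e^{-t}$.

On $\Omega$, put $b_j=\|y_jO^T-\bar y_j\|$, with $O$ from Lemma \ref{lem:del}. Then $|b_j-\sqrt{\Delta_j}|\le C\eta$, so $b$ lies in the set onto which we projected. Lemma \ref{lem:del} gives $\|b-f\|_U^2\le C\Sigma$, and here $\Sigma\le2\sum_{j\sim i}\Delta_j+Cd_i$. By \eqref{eq:small},
\[\sum_{j\sim i}\Delta_j\le3\sum_{j\sim i}f_j^2+C\eta^2\Big(d_i+\sum_{j\sim i}\Delta_j\Big).\]
For small $\eta$ it follows that
\begin{equation}\label{eq:nbr}
\sum_{j\sim i}\Delta_j\le C(d_i+T_i)/H .
\end{equation}
By \eqref{eq:eig}, $\sqrt{W(d_i+\tau)}X^i=\sum_{j\sim i}y_j\hat\Gamma^{-1}$. The left side of \eqref{eq:row} is therefore at most $C\sum_{j\sim i}\sqrt{\Delta_j}+C\eta d_i$. Now \eqref{eq:nbr} and Cauchy--Schwarz give \eqref{eq:row} for large $H$.

For the centroids, note that $\ell_i\|X^{*i}-e_{z_i}\|^2\le4\|X^i-\popx^i\|^2$. These terms sum to at most $C\eta^2$, which also bounds the optimal objective. Each block has total weight at least $1/2$. By the triangle inequality, each $e_a$ has a centroid within $C\eta$ of it, and these centroids are distinct. This argument uses only that the weights are at most $\ell_i$ and that each block has total weight bounded below. In Remark 3, the rescaled weights $(\gamma^2/N)1\{\ell_i\ge\gamma^2/N\}$ have both properties, since at most $C\eta^2N/\gamma^2$ of the specified nodes miss the threshold. \qed

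\subsection{A change of measure}
Fix a node $i$ in block $a$. Let $\Pr_\nu$ be the law of the graph when the edges at $i$ have probabilities $w_i\nu(j)$. Thus $\Pr=\Pr_{\nu_a}$.

\begin{lemma}\label{lem:tilt}
Fix $H\geq 1$ and $\xi>0$. Suppose that $\nu/\nu_a$ and $\nu'/\nu_a$ lie in $[1/H,H]$, that $w_i\le W^{1/4}$, and that $w_i$ is large in terms of $H,\xi,\rho$. If an event has $\Pr_\nu$-probability at least $1/2$, then its $\Pr_{\nu'}$-probability is at least $\exp\{-w_i(\KL(\nu\|\nu')+\xi)\}$.
\end{lemma}

\begin{proof}
All edge probabilities at $i$ are $O(W^{-1/4})$. Under $\Pr_\nu$, the variable $\ln(d\Pr_\nu/d\Pr_{\nu'})$ is a sum of independent terms. Its mean is $w_i(\KL(\nu\|\nu')+O(W^{-1/4}))$ and its variance is $O(w_i)$. By Chebyshev's inequality, it is at most $w_i(\KL(\nu\|\nu')+\xi/2)$ with probability at least $3/4$. Intersect this event with the given one and change measure.
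\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Write $n=n_a$ and $E=E_a$. Take $\xi$ small in terms of $\epsilon$ and $\rho$, and apply Theorem \ref{thm:row} with accuracy $\xi^2$. Let $\bar v_i=d_i^{-1}\sum_{j\sim i}v_j$. On $\Omega\cap\{T_i\le3E\}$ we claim that
\begin{equation}\label{eq:close}
i\text{ is kept}\ \Longrightarrow\ d_i\ge cn\ \Longrightarrow\ \|\hat x_i-\bar v_i\|\le C\xi^2 .
\end{equation}
The second implication follows from \eqref{eq:row} and $E\le Cn$. The first is trivial for the degree rule. Suppose that the leverage rule keeps $i$ and that $d_i\le n$. Then $d_i\ge1$, and $W\ell_*\ge n^2/(n+\tau)$ gives
\[nd_i\le W\ell_i(d_i+\tau)\le Cd_i^2+C\xi^4d_in .\]
Hence $d_i\ge cn$.

(i) By Bernstein's inequality, outside an event of probability $e^{-c_0n}$ we have $T_i\le3E$ and
\[|d_i-w_i|+\Big\|\sum_{j\sim i}v_j-w_im_a\Big\|\le\xi\max(w_i,n).\]
If $i$ is kept, or if $w_i\ge n$, then $d_i\ge cn$. So $\|\hat x_i-m_a\|\le C\xi$, and (F1) gives $\psi(\hat x_i)=(1+O(\xi))n$. Comparing this with $d_i$ proves both claims.

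(ii) We use the method of types. Split the nodes into $R=R(\xi,\rho)$ classes, so that votes in one class differ by at most $\xi$. Suppose that $i$ has $k_1,\dots,k_R$ neighbors in these classes, with total $d\geq 1$. Let $\nu$ give class $l$ the mass $k_l/d$ and be proportional to $\nu_a$ within each class. Then $\|v(\nu)-\bar v_i\|\le\xi$. Apply \eqref{eq:mgf} with $U=\{i\}$ and $F=\nu/\nu_a$. Its right side is at most $e^{\popa_{ii}}\le e$. These counts therefore have probability at most $\exp\{1-d\,\KL(\nu\|\nu_a)\}$.

Suppose that the counts can occur while $\Omega$ holds, $T_i\le3E$, and $i$ is kept with a label $b\ne a$. By \eqref{eq:close} and the bound on the centroids, $v(\nu)_b\ge v(\nu)_a-C\xi$. Fact (F2) gives $\nu'$ with $v(\nu')\in\popm_a$ and $\|v(\nu')-\hat x_i\|\le C\xi$. Since $\KL(\nu'\|\nu_a)\ge c$, it also gives
\[\KL(\nu\|\nu_a)\ge(1-C\xi)\KL(\nu'\|\nu_a).\]
If $d\ge E/c$, then $d\,\KL(\nu'\|\nu_a)\ge E$. Otherwise $\psi(\hat x_i)\le d\le Cn$, so (F1) gives $\psi(v(\nu'))\le(1+C\xi)d$, and we use \eqref{eq:exp}. In both cases,
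\[d\,\KL(\nu\|\nu_a)\ge(1-C\xi)\max(E,cd)\ge(1-C'\xi)E+c'\xi d .\]
The probability in (ii) is thus at most
\[e^{-3E}+e^{1-(1-C'\xi)E}\sum_{d\ge1}(d+1)^Re^{-c'\xi d}.\]
The sum depends only on $\xi$ and $\rho$, while $E\ge c\tau_0$. This proves (ii).

(iii) The minimizer has $\KL(\nu^*\|\nu_a)=E/w_a^*\le C$. Apply (F3) and then (F2) to it. We obtain $\nu$ and $b\ne a$ such that
\[v(\nu)_b\ge v(\nu)_a+\xi,\qquad \|v(\nu)-v(\nu^*)\|\le C\xi,\qquad \KL(\nu\|\nu_a)\le E/w_a^*+C\xi .\]
Moreover, $\nu/\nu_a$ is bounded above and below in terms of $\xi$ and $\rho$. Let $\mathscr F_i$ be the event that $|d_i-w_i|\le\xi w_i$ and $\|\bar v_i-v(\nu)\|\le\xi^2$. We have $c\tau_0\le w_i\le Cr\ln W$. Chebyshev's inequality gives $\Pr_\nu(\mathscr F_i)\ge3/4$, and Lemma \ref{lem:tilt} gives
\[\Pr(\mathscr F_i)\ge e^{-(1+3\epsilon/4)E}.\]
On $\mathscr F_i\cap\Omega\cap\{T_i\le3E\}$ we have $\|\hat x_i-v(\nu)\|\le C\xi^2$. So $X^{*i}$ is closer to $\hat c_b$ than to $\hat c_a$. By (F1), $\psi(\hat x_i)\le(1+C\xi)w_a^*\le d_i$, so $i$ is kept. Finally, $\Pr(\Omega^c)+\Pr(T_i>3E)\le2e^{-3E}$, which is negligible. \qed

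\subsection{Proof of Corollary \ref{cor:free}}
The first claim follows from Theorem \ref{thm:main}(ii) and a union bound.

For the second, raising the threshold only shrinks the kept set. So we may assume that $E_a=(1-2\epsilon)\ln N$ for some $a$. Choose a set $S$ of $\lceil N^{1-\epsilon/2}\rceil$ nodes of block $a$ in the window of part (iii). For $i\in S$, add to $\mathscr F_i$ the requirement that $i$ has no neighbor in $S$. Under $\Pr_\nu$ this fails with probability $O(|S|\ln^2N/W)=o(1)$. Hence the argument above still gives $\Pr(\mathscr F_i)\ge N^{-1+\epsilon}$.

For $i\ne i'$ in $S$, the events $\mathscr F_i$ and $\mathscr F_{i'}$ both imply $A_{ii'}=0$, and they are independent given this. Therefore
\[\Pr(\mathscr F_i\cap\mathscr F_{i'})=\frac{\Pr(\mathscr F_i)\Pr(\mathscr F_{i'})}{1-\popa_{ii'}}=(1+o(1))\Pr(\mathscr F_i)\Pr(\mathscr F_{i'}).\]
By the second moment method, some $\mathscr F_i$ occurs with probability tending to one. So do $\Omega$ and $\{\max_iT_i\le3E_a\}$. \qed

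\subsection{Proof of Theorem \ref{thm:opt}}
Assumption (A) gives $\|P^{-1}\|\le C$. Hence $\|P_a-P_b\|\ge c$ for $b\ne a$, and $c\le\kappa_a\le C$. Part (ii) is now Lemma \ref{lem:tilt} with $\nu=\nu_a$ and $\nu'=\nu_b$.

For (i), fix a small $\xi$. Call $j$ \emph{light} if $w_j<\zeta\tau$, where $\zeta=\rho^2e^{-1/\xi}$. By \eqref{eq:basic}, the light nodes have mass at most $e^{-1/\xi}$ under $\mu$ and under $\nu_a$. Use \eqref{eq:mgf} with $F_j=\exp(\xi^{-1}1\{j\text{ is light}\}-1)$. It shows that, except with probability $e^{-t}$, node $i$ has at most $\xi(d_i+t)$ light neighbors.

On $\Omega$, a mis-clustered node $j$ that is not light has $\Delta_j\ge c\|\bar y_j\|^2\ge c\zeta^2$. Take $H$ large in \eqref{eq:nbr}. Then, on $\Omega$ and outside an event of probability $2e^{-t}$, node $i$ has at most $2\xi(d_i+t)$ mis-clustered neighbors. By \eqref{eq:l2} and Lemma \ref{lem:conc}(i), the mis-clustered nodes have total degree at most $C\xi W$, and $\|\hat P-P\|\le C\xi$. It follows that
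\[|S_{ib}-S_{ia}-Z_b|\le C_2\xi(d_i+t),\qquad Z_b=\sum_{j\sim i}\ln\frac{P_{bz_j}}{P_{az_j}} .\]

Reporting $b\ne a$ thus requires $Z_b+C_2\xi d_i\ge(1-C_2\xi)t$. The function $\alpha\mapsto\sum_lP_{al}^\alpha P_{bl}^{1-\alpha}$ is convex, equals one at $0$, and is at most $1-c$ at $1/2$. It is therefore at most $e^{-C_2\xi}$ for some $0<\alpha\le C\xi$. For this $\alpha$, \eqref{eq:mgf} gives
\[\E\exp\{(1-\alpha)(Z_b+C_2\xi d_i)\}\le e .\]
So a wrong label has probability at most $2e^{-t}+Ke^{1-(1-C\xi)t}\le e^{-(1-\epsilon)t}$ on $\Omega$.

Finally, suppose $\kappa_aw_i\ge(1+\epsilon)t$. By Bernstein's inequality, $d_i\le2w_i$ and $-Z_b\ge(\kappa_a-\xi)w_i$ for all $b\ne a$, except with probability exponentially small in $t$. Then $S_{ia}-S_{ib}\ge(1-C\xi)\kappa_aw_i\ge t$. \qed

\section{Proof for Section 5}

Take $a=1$. By symmetry all $s_b$ equal some $s$, and $\Gamma=sP$. Divide the votes by $\|m_1\|$. A node $j$ in block $b$ then has vote $(h_j/s)e_bP^{-1}$. In these units the leverage rule has $\psi(x)=\phi(t_0/\|x\|^2)$, where $t_0=n^2/(n+\tau)$.

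\subsection{Light regularization}
We have $\sum_j\mu_j(1-h_j)\le\tau/\bar d\to0$. So the votes converge in $\mu$-mean to $e_{z_j}P^{-1}$. By (F3), they also converge in $\nu$-mean, uniformly over all $\nu$ of bounded divergence from $\nu_1$. For the leverage rule, $\psi(x)/n\to\|x\|^{-2}$ uniformly when $\|x\|$ is bounded above and below. By Lemma \ref{lem:size}, the minimizers have bounded divergence and bounded $\psi/n$. Facts (F1) and (F2) thus turn a minimizer for either set of votes into a feasible point for the other, with cost multiplied by at most $1+o(1)$.

The limiting votes depend only on the block. It is then optimal for $\nu$ to be proportional to $\nu_1$ within blocks. Let $\omega$ be the vector of block masses, and let $u=(1/K,\dots,1/K)$. The mean vote is $x=\omega P^{-1}=u+(\omega-u)/\lambda$. Therefore
\begin{equation}\label{eq:light}
\frac{E^{\rm deg}}n\to J=\min_{\omega_2\ge\omega_1}\KL(\omega\|P_1),\qquad
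\frac{E^{\rm lev}}n\to\min_{\omega_2\ge\omega_1}\frac{\KL(\omega\|P_1)}{1/K+\|\omega-u\|^2/\lambda^2}.
\end{equation}
The first problem is convex. Its solution is $\omega\propto(\sqrt{pq},\sqrt{pq},q,\dots,q)$, which gives $J=-\ln(1-(\sqrt p-\sqrt q)^2)$.

\subsection{Proof of Theorem \ref{thm:gain}(a)}
Here $J=-\frac12\ln(1-\lambda^2)$. Write $\omega=(1-m,1+m)/2$ with $0\le m\le1$. The denominator in \eqref{eq:light} is $(1+m^2/\lambda^2)/2$. By Pinsker's inequality,
\[\KL(\omega\|P_1)=J+m\,\mathrm{artanh}\,\lambda+\KL(\omega\|u)\ge J+m^2\big(\mathrm{artanh}\,\lambda+\tfrac12\big)\ge J\,(1+m^2/\lambda^2).\]
The last step holds because $J/\lambda^2=\frac12+\sum_{k\ge1}\lambda^{2k}/(2k+2)$. So the second minimum in \eqref{eq:light} is at least $2J$, with equality at $m=0$. \qed

\subsection{Proof of Theorem \ref{thm:gain}(b)}
Write $\langle\cdot\rangle$ for the mean under $\mu$, and put $\beta=\langle h^2\rangle$. We have $\langle h\rangle=s\ge\bar d/(\bar d+\tau)\ge1/2$, so $\beta\ge1/4$. We first show that
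\begin{equation}\label{eq:subg}
\langle\cosh(yh)\rangle\le e^{\beta y^2/2}.
\end{equation}
If $\beta\ge1/3$, then $\langle h^4\rangle\le\beta\le3\beta^2$. If $\beta<1/3$, then averaging $(h-1)(h+2)(h-\frac12)^2\le0$ gives $\langle h^4\rangle\le\frac{11}4\beta-\frac58\le3\beta^2$. In both cases $\langle h^{2k}\rangle\le3\beta^2\le(2k-1)!!\,\beta^k$ for all $k\ge2$. This proves \eqref{eq:subg}.

Let $\chi_j=1$ in block 1 and $\chi_j=-1$ in block 2. Then $\nu_1=(1+\lambda\chi)\mu$, and under $\mu$ the sign $\chi$ is uniform and independent of $h$. Given $\nu$, put
\[\sigma=\frac1s\sum_j\nu(j)h_j\le2,\qquad m=-\frac1{\lambda s}\sum_j\nu(j)h_j\chi_j,\qquad J_0=\frac{\lambda^2s^2}{2\beta}.\]
The mean vote is $(\sigma-m,\sigma+m)/2$. It lies in $\popm_1$ exactly when $m\ge0$.

The distribution $\nu=(1+\lambda\chi(1-sh/\beta))\mu$ has $\sigma=1$, $m=0$ and $\KL(\nu\|\nu_1)=(1+O(\lambda))J_0$. Up to this factor, $E^{\rm deg}\le nJ_0$ and $E^{\rm lev}\le\phi(2t_0)J_0$.

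Conversely, let $m\ge0$ and $y=\lambda s(1+m)/\beta$, so that $y\le8$. Apply the Gibbs variational inequality to the function $-yh\chi$. With \eqref{eq:subg} and $\sinh(yh)\ge yh$, it gives
\[\KL(\nu\|\nu_1)\ge y\lambda sm-\ln\big(e^{\beta y^2/2}-\lambda sy\big)\ge(1-8\lambda)J_0(1+m)^2 .\]
The last step uses $\ln(e^x-x')\le x-x'+xx'$ for $x,x'\ge0$. Hence $E^{\rm deg}=(1+O(\lambda))nJ_0$.

For the leverage rule, \eqref{eq:phi} gives $\psi\ge\phi(2t_0)/\max(1,\sigma^2+m^2)$. If $\sigma\le1+\sqrt\lambda$ or $m\ge3/2$, this maximum is at most $(1+\sqrt\lambda)^2(1+m)^2$. Otherwise it is at most $7$, and Pinsker's inequality gives $\KL(\nu\|\nu_1)\ge2s^2(\sigma-1)^2\ge\lambda/2$. This exceeds $7J_0$ for small $\lambda$. Thus $E^{\rm lev}=(1+O(\sqrt\lambda))\phi(2t_0)J_0$. The bounds $\sqrt2$ and $2$ follow from \eqref{eq:phi} and $\phi(t_0)=n$. \qed

\subsection{Proof of Theorem \ref{thm:gain}(c)}
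As $\lambda\to0$, we have $P_1\to u$ and $J\sim K\lambda^2/4$. Take minimizers $\omega$ of the second problem in \eqref{eq:light}, and pass to a subsequence along which $\omega\to\omega^0$.

If $\omega^0\ne u$, the gain tends to $(4/K)\KL(\omega^0\|u)/\|\omega^0-u\|^2$. We use the following result on the Curie--Weiss--Potts model \cite{EW,CET}. For $K\ge3$ and $\beta\ge0$, the vector $u$ minimizes $\KL(\omega\|u)-\frac\beta2\|\omega\|^2$ over the simplex if and only if $\beta\le2(K-1)\ln(K-1)/(K-2)$. Since $\|\omega\|^2-\|u\|^2=\|\omega-u\|^2$, this says that
\[\inf_{\omega\ne u}\frac{\KL(\omega\|u)}{\|\omega-u\|^2}=\frac{(K-1)\ln(K-1)}{K-2}.\]
By symmetry, the constraint $\omega_2\ge\omega_1$ does not change the infimum. So the limit is at least the second term in (c).

If $\omega^0=u$, then $\KL(\omega\|P_1)\sim\frac K2\|\omega-P_1\|^2=\frac K2\lambda^2\|x-e_1\|^2$. The gain is asymptotic to
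\[\frac{2\|x-e_1\|^2}{\|x\|^2}=2-\frac{2\alpha}{\|x\|^2},\qquad \alpha=2x_1-1,\]
where $\sum_bx_b=1$ and $x_2\ge x_1$. For $\alpha\le0$ this is at least $2$. For given $\alpha>0$, the smallest norm has $x_2=x_1$ and the remaining coordinates equal. Then $\|x\|^2=\frac12+\alpha+\frac K{2(K-2)}\alpha^2$. The best choice is $\alpha=\sqrt{1-2/K}$, which gives the first term in (c).

Both terms are also upper bounds, as one sees by holding $\omega$ or $x$ fixed while $\lambda\to0$. The first term always exceeds one. The second equals $2y/\sinh y$ at $y=\ln(K-1)$, so it decreases to zero. It is $\frac{32}{63}\ln8>1$ at $K=9$ and $\frac9{20}\ln9<1$ at $K=10$. \qed

\end{document}
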